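\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Independent Chip Model and\\ Risk Aversion in Multiway Bets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gilbert proved that, under the Independent Chip Model for poker
tournaments, a fair bet between two players hurts both and helps everyone
else, and that each conclusion can fail for a bet among three. Under the
same assumptions on the prizes, we give necessary and sufficient conditions
for bets among any number of players. Our main result describes a bet by the
factors that multiply the opponents' stacks and determines when it hurts a
player in every tournament. For a three-way bet, the condition is that the
two opponents' gains have nonnegative covariance. For a bet described in
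chips, we determine when it hurts a player at all sufficiently deep stacks,
and when it helps a bystander at all stacks of at least given sizes.
Finally, in a single pot won with probabilities proportional to the stakes,
whoever risks the largest fraction of his or her stack is hurt, unless
everyone in the tournament risks the same fraction.
\end{abstract}

\section{Introduction}

Tournament prizes are awarded by finishing place, so a wager that is fair in
chips need not be fair in money. The standard way to convert chips to money
is the Independent Chip Model (ICM). Suppose the prizes are nonincreasing
and second place pays more than last. Gilbert \cite{gil} showed that a fair
bet between two players then lowers the expected prize of each participant
and raises that of each bystander. He also showed that neither statement
holds for all bets among three or more players.

This leaves the question of which multiway bets a player should always
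refuse. We answer it for bets that have finitely many outcomes and are fair
to every player. The answer depends on how the opponents' gains are related
to one another. Theorem~\ref{main} gives an exact condition for a bet that is
specified relative to the opponents' stacks. With one opponent the condition
is Jensen's inequality, and we recover Gilbert's main theorem. With two, it
is the sign of a covariance. Theorem~\ref{deep} gives a finite test for a bet
specified in chips, which is exact when stacks are deep.
Theorem~\ref{bystander} gives the exact condition for a bystander to gain at
all stacks of at least given sizes. An ordinary multiway pot can help or hurt
a participant, depending on the stacks, and Theorem~\ref{tickets} decides
which for the players who risk the largest and the smallest fractions of
their chips.

\section{Models of Poker Tournaments}

One way to value a stack is to model the movement of the chips. If randomly
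chosen pairs of players flip coins for one chip, we get the gambler's ruin
problem with several players. Diaconis and Ethier \cite{de} compare its
elimination probabilities with those of the ICM and show that the two can
differ in order of magnitude. He and Holmes \cite{hh} study a three-player
version in which every bet is as large as possible.

The ICM, which goes back in poker to Malmuth \cite{mal}, instead prescribes
the distribution of the finishing order directly. In statistics this is the
Plackett--Luce distribution \cite{luce,pla}. Read backwards, it is also the
order in which alleles die out in the neutral diffusion model of population
genetics \cite{bbm}. Recent work on the ICM includes a large empirical test
by Kim \cite{kim} and a method for computing it in large fields by Inariba
\cite{ina}.

The closest earlier work is \cite{gil}. Besides the two theorems above, it
shows that bystanders gain from a single pot won with probabilities
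proportional to the stakes, by writing the pot as a sequence of two-player
bets. We know of no later extension of these results. There is a related
literature comparing order statistics of independent exponential variables
for two fixed vectors of rates, including the work of Pledger and Proschan
\cite{pp} and of Bon and P\u{a}lt\u{a}nea \cite{bp}. Our Lemma~\ref{tangent}
is a comparison of this type, in a form that can be averaged when one of the
vectors is random.

\section{The Independent Chip Model (ICM)}

Number the players $0,1,\ldots,n$, where $n\ge2$. We follow player $0$, whom
we call $A$. The others are $A$'s \emph{opponents}. If the stacks are
$y_0,\ldots,y_n$, with total $T$, the ICM gives probability
\begin{equation}\label{icm}
\frac{y_{i_1}}{T}\cdot\frac{y_{i_2}}{T-y_{i_1}}\cdots
\frac{y_{i_k}}{T-y_{i_1}-\cdots-y_{i_{k-1}}}
\end{equation}
to the event that players $i_1,\ldots,i_k$ take the first $k$ places in that
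order. We will often use a classical equivalent description (see, for
instance, \cite[Lemma 2.1]{ina}). Give the players independent exponential
clocks with rates $y_0,\ldots,y_n$, and award first place, second place, and
so on as the clocks ring. A clock of rate $0$ never rings.

A \emph{tournament} consists of positive real stacks $x_0,\ldots,x_n$ and
prizes satisfying Gilbert's assumptions,
$$m_1\ge m_2\ge\cdots\ge m_{n+1},\qquad m_2>m_{n+1}.$$
A \emph{fair bet} is a random vector of gains $W=(W_0,\ldots,W_n)$, taking
finitely many values and not identically zero, such that
$$\sum_j W_j=0,\qquad E[W_j]=0,\qquad X_j:=x_j+W_j\ge0 .$$
Player $j$ is \emph{in the bet} if $W_j$ is not identically zero, and is a
\emph{bystander} otherwise. The opponents in the bet will always be numbered
$1,\ldots,r$. We call $R_j=X_j/x_j$ the \emph{return} of player $j$. The
words ``lowers'' and ``raises'' are meant strictly.

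After the bet, the survivors are ranked by the ICM with stacks $X_j$. Players
eliminated by the bet finish behind them, ordered by the ICM applied to their
original stacks. This is the limit of the rankings for the stacks
$x+\theta W$ as $\theta$ increases to $1$. Only Theorem~\ref{tickets} and its
corollary depend on this way of ordering simultaneous eliminations.

\section{Risk Aversion in Multiway Bets}

For a vector $y$, a set $B$ of indices, and a vector $a$ of nonnegative
integers, write $y^B=\prod_{j\in B}y_j$ and $y^a=\prod_j y_j^{a_j}$. For a
nonnegative vector, $|y|$ is the sum of the coordinates.

For $1\le k\le n$, let $L_k(y)$ be the probability that at least $k$
opponents' clocks ring before $A$'s. Following \cite{gil}, we split the prize
list into lists that pay equal amounts to the top $k$ finishers. If $y_0>0$,
this shows that $A$'s expected prize is
\begin{equation}\label{prize}
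m_1-\sum_{k=1}^n(m_k-m_{k+1})L_k(y).
\end{equation}
If $y_0=0$, then (\ref{prize}) is an upper bound for the expected prize,
since $A$ finishes behind all survivors. Our assumptions give
$m_k>m_{k+1}$ for some $k\ge2$.

Let $\Psi_k(y_1,\ldots,y_n)$ be the probability that at least $k$ of $n$
independent events with probabilities $1-e^{-y_j}$ occur. When $y_0>0$,
conditioning on $A$'s clock gives
\begin{equation}\label{own}
L_k(y)=\int_0^\infty y_0e^{-sy_0}\,\Psi_k(sy_1,\ldots,sy_n)\,ds .
\end{equation}

We need three lemmas. The first expresses $L_k$ through the opponents' stacks
and the total $T$, which no bet changes.

\begin{lem}\label{kth}
With $B$ running over sets of opponents,
$$L_k(y)=\sum_{|B|=k}\ \sum_{i\in B}\int_0^\infty e^{-sT}\,
y_i\prod_{j\in B\setminus\{i\}}\left(e^{sy_j}-1\right)ds .$$
\end{lem}
\begin{proof}[Proof of Lemma]
The event that $B$ is the set of the first $k$ clocks to ring, and that $i$
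is the last of them, ringing at time $s$, has density
$$y_ie^{-sy_i}\prod_{j\in B\setminus\{i\}}\left(1-e^{-sy_j}\right)
\prod_{j\notin B}e^{-sy_j},$$
where the last product includes $j=0$. Factor out $e^{-sT}$.
\end{proof}

The second lemma will supply counterexamples.

\begin{lem}\label{test}
Fix the distribution of $W$, a set $B$ of opponents, and their stacks, and
suppose $E[X^B]\ne x^B$. Pay $0$ for last place and $1$ for every other
place. Then the remaining stacks can be chosen, all as large as we wish, so
that the change in $A$'s expected prize has the sign of $x^B-E[X^B]$.
\end{lem}
\begin{proof}[Proof of Lemma]
For large $x_0$ the change is $L_n(x)-E[L_n(X)]$, and by (\ref{own}),
$$L_n(X)=\int_0^\infty e^{-s}\prod_{j=1}^n\left(1-e^{-sX_j/X_0}\right)ds .$$
First let the stacks of the opponents outside $B$ tend to infinity, so that
their factors tend to $1$. Then multiply by $x_0^{|B|}$ and let $x_0$ tend to
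infinity. By dominated convergence the limit is $|B|!\,X^B$. The same
operations take $L_n(x)$ to $|B|!\,x^B$.
\end{proof}

The third lemma bounds $\Psi_k$ above by a multilinear polynomial that
touches it at a given point. Let $\sigma_k$ be the $k$th elementary symmetric
polynomial, with $\sigma_0=1$ and $\sigma_{-1}=0$. Recall that Newton's
inequalities \cite[\S2.22]{hlp} give $\sigma_l^2\ge\sigma_{l-1}\sigma_{l+1}$
for nonnegative variables.

\begin{lem}\label{tangent}
Let $1\le k\le n$, $x\in(0,\infty)^n$, and $y\in[0,\infty)^n$. Set
$u_j=e^{x_j}-1$ and $v_j=u_j+y_j-x_j$. Then
$$\Psi_k(y)-\Psi_k(x)\le e^{-|x|}\bigl(\sigma_k(v)-\sigma_k(u)\bigr).$$
\end{lem}
\begin{proof}[Proof of Lemma]
For $k=1$ this is the concavity of $\Psi_1(y)=1-e^{-|y|}$, so let $k\ge2$.
Let $S$ be a random set containing each $j$ independently with probability
$1-e^{-x_j}$. Then $P(S=C)=e^{-|x|}u^C$.

Suppose first that $y\ge x$ in every coordinate, and put $w=y-x$. Add each
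$j$ to $S$ independently with probability $1-e^{-w_j}\le w_j$. The new set
has at least $k$ elements with probability $\Psi_k(y)$. If $S=C$ with
$|C|<k$, this requires adding all of some set $B$ of $k-|C|$ indices outside
$C$. Summing over these pairs,
$$\Psi_k(y)-\Psi_k(x)\le e^{-|x|}\sum_{C,B}u^Cw^B
=e^{-|x|}\bigl(\sigma_k(u+w)-\sigma_k(u)\bigr).$$

Suppose next that $y\le x$. Keep each $j\in S$ independently with probability
$(1-e^{-y_j})/(1-e^{-x_j})$. This is at most $v_j/u_j$, since concavity gives
$1-e^{-y_j}\le e^{-x_j}v_j$. At least $k$ elements remain only if $|S|>k$, or
if $|S|=k$ and all are kept. Hence
$$\Psi_k(y)\le\Psi_k(x)-e^{-|x|}\sigma_k(u)+e^{-|x|}\sigma_k(v).$$

For the general case, fix $x$ and let
$D(y)=\Psi_k(y)-e^{-|x|}\sigma_k(v)$. We must show $D(y)\le D(x)$. Each $v_j$
is $y_j$ plus a positive constant, so $D\to-\infty$ as $|y|\to\infty$, and
$D$ attains its maximum at some $y$. It is enough to show that this $y$
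satisfies $y\ge x$ or $y\le x$.

Suppose not, and put $z_l=e^{y_l}-1$. The difference
$z_l-v_l=(e^{y_l}-y_l)-(e^{x_l}-x_l)$ has the sign of $y_l-x_l$. Therefore the
largest and smallest of the ratios $z_l/v_l$, say $c_+=z_i/v_i$ and
$c_-=z_j/v_j$, satisfy $c_+>1>c_-$, and $y_i>0$. Writing $z_{-l}$ for $z$
with coordinate $l$ removed, we have
$$\frac{\partial D}{\partial y_l}
=e^{-|y|}\sigma_{k-1}(z_{-l})-e^{-|x|}\sigma_{k-1}(v_{-l}).$$
This is zero for $l=i$ and at most zero for $l=j$. Thus
$\sigma_{k-1}(z_{-i})>0$ and
\begin{equation}\label{kkt}
\sigma_{k-1}(z_{-j})\,\sigma_{k-1}(v_{-i})
-\sigma_{k-1}(z_{-i})\,\sigma_{k-1}(v_{-j})\le0 .
\end{equation}
Let $z'$ and $v'$ omit both coordinates $i$ and $j$. At least $k-2$ entries
of $z'$ are positive, so $\sigma_{k-2}(z')>0$. The function
$\beta=\sigma_{k-1}/\sigma_{k-2}$ is homogeneous of degree one. It is
nondecreasing where it is defined, because the numerator of each partial
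derivative is $\sigma_{k-2}^2-\sigma_{k-1}\sigma_{k-3}$ in the other
variables. Consequently $c_-\beta(v')\le\beta(z')\le c_+\beta(v')$. The left
side of (\ref{kkt}), divided by $\sigma_{k-2}(z')\sigma_{k-2}(v')$, is
\begin{multline*}
\bigl(z_i+\beta(z')\bigr)\bigl(v_j+\beta(v')\bigr)
-\bigl(z_j+\beta(z')\bigr)\bigl(v_i+\beta(v')\bigr)\\
=(c_+-c_-)v_iv_j+v_i\bigl(c_+\beta(v')-\beta(z')\bigr)
+v_j\bigl(\beta(z')-c_-\beta(v')\bigr).
\end{multline*}
This is positive, a contradiction.
\end{proof}

Every fair bet is determined by the stacks and the opponents' returns
$R_1,\ldots,R_r$, since $A$ pays or collects the balance. We may therefore
fix the joint distribution of the returns and ask whether the bet is bad for
$A$ whatever the stacks, the prizes, and the number of bystanders. We call a
tournament with $n\ge r$ \emph{admissible} if $A$ can cover the bet, that is,
if $x_0\ge\sum_{j=1}^r x_j(R_j-1)$ in every outcome. Here is our main result.

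\begin{thm}\label{main}
Let $r\ge1$, and let $R_1,\ldots,R_r$ be nonnegative, nonconstant random
variables of mean $1$ taking finitely many values. Under the Independent Chip
Model, the following are equivalent for the bet with these returns.
\begin{enumerate}
\item[(a)] It lowers $A$'s expected prize in every admissible tournament.
\item[(b)] It raises $A$'s expected prize in no admissible tournament.
\item[(c)] For every nonempty $B\subseteq\{1,\ldots,r\}$ and all $t_j>0$,
\begin{equation}\label{crit}
E\Bigl[\,\prod_{j\in B}\left(e^{t_jR_j}-1\right)\Bigr]
\ge\prod_{j\in B}\left(e^{t_j}-1\right).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (a) implies (b).

Assume (c). Bystanders have return $1$, so (\ref{crit}) holds for every set
$B$ of opponents. Fix $i\in B$ and $s>0$. Take $t_j=sx_j$ for $j\ne i$,
multiply by $x_i/t_i$, and let $t_i\to0$. This gives
\begin{equation}\label{limit}
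E\Bigl[X_i\prod_{j\in B\setminus\{i\}}\left(e^{sX_j}-1\right)\Bigr]
\ge x_i\prod_{j\in B\setminus\{i\}}\left(e^{sx_j}-1\right).
\end{equation}
By Lemma~\ref{kth}, $E[L_k(X)]\ge L_k(x)$ for every $k$. In view of
(\ref{prize}), statement (a) will follow if this is strict for each $k\ge2$.

Suppose equality holds for some $k\ge2$. Choose a set $B$ of $k$ opponents
that includes player $1$. By continuity, (\ref{limit}) is an equality for all
$s>0$ and all $i\in B$. Let $G$ be the event $X^B>0$, and let
$Z_i=\sum_{j\in B\setminus\{i\}}W_j$. Comparing rates of growth as
$s\to\infty$ shows that $Z_i\le0$ on $G$. Comparing the coefficients of
$s^{k-1}$ and $s^k$ shows that
$$E[X^B]=x^B,\qquad E[X^BZ_i]=0 .$$
Hence $Z_i=0$ on $G$ for every $i\in B$. Since $k\ge2$, it follows that
$W_j=0$ on $G$ for every $j\in B$. Then $x^B=E[X^B]=x^BP(G)$, so $P(G)=1$.
This makes $R_1$ constant, a contradiction. Thus (c) implies (a).

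Now assume (b), and fix $B$ and the $t_j$. We build a tournament that tests
(\ref{crit}). Give each $j\in B$ the stack $x_j=t_j/\log2$, and give each of
the other opponents in the bet a small stack $\eta$. Add $N\ge1$ bystanders
with stack $1$. Let $Z=\sum_{j\in B}W_j$, let $b=\max|Z|$, and give $A$ the
stack $N+1+b$. For small $\eta$, player $A$ survives every outcome. Pay $1$
for each of the first $k=N+|B|$ places and $0$ for the rest. Since
$2\le k\le n$, this is an admissible tournament, and (b) gives
$E[L_k(X)]\ge L_k(x)$.

By the continuity of (\ref{own}), this inequality persists at $\eta=0$. There
$X_0=N+1+b-Z$, and substituting $p=e^{-s}$ in (\ref{own}) yields
$$L_k(X)=X_0\int_0^1p^N(1-p)^N\,p^{\,b-Z}
\prod_{j\in B}\left(1-p^{X_j}\right)dp .$$
Divide by $N\int_0^1p^N(1-p)^N\,dp$ and let $N\to\infty$. The normalized
weight concentrates at $p=1/2$, the rest of the integrand is bounded and
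continuous on $(0,1)$, and $X_0/N\to1$. The limit is therefore
$$2^{Z-b}\prod_{j\in B}\left(1-2^{-X_j}\right)
=2^{-b}\prod_{j\in B}e^{-t_j}\left(e^{t_jR_j}-1\right).$$
For $L_k(x)$ we get the same expression with each $R_j$ replaced by $1$.
This proves (\ref{crit}).
\end{proof}

For $r=1$, condition (c) always holds by Jensen's inequality, and we obtain
\cite[Theorem 1]{gil}. For any $r$, expanding the exponentials shows that (c)
holds if
\begin{equation}\label{mono}
E[R^a]\ge1\quad\text{for all vectors $a$ of nonnegative integers.}
\end{equation}
This leads to conditions involving only finitely many moments.

\begin{cor}\label{three}
A fair bet lowers $A$'s expected prize if $E[W_iX^B]\ge0$ whenever
$1\le i\le r$ and $B\subseteq\{1,\ldots,r\}\setminus\{i\}$.

A fair bet among $A$ and two opponents lowers $A$'s expected prize in every
tournament in which it can be made if and only if $E[W_1W_2]\ge0$. This is so
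whether we fix the distribution of the returns or that of the gains.
\end{cor}

\begin{proof}
Let $B$ be the set of $j$ with $a_j\ge1$. The inequalities $e^t\ge1+t$ and
$\log t\ge1-1/t$ give
$\prod_{j\in B}R_j^{a_j-1}\ge1+\sum_{j\in B}(a_j-1)(1-1/R_j)$ when the $R_j$
are positive. Multiplying by $R^B$,
$$R^a\ge R^B+\sum_{j\in B}(a_j-1)\bigl(R^B-R^{B\setminus\{j\}}\bigr),$$
and by continuity this also holds when some $R_j$ vanish. The hypothesis
says that $E[R^B]$ is nondecreasing in $B$. In particular it is at least $1$.
Taking expectations gives (\ref{mono}), and Theorem~\ref{main} applies.

When $r=2$, the hypothesis is just $E[W_1W_2]\ge0$. If instead
$E[W_1W_2]<0$, then $E[X_1X_2]<x_1x_2$ at all stacks. For fixed returns,
(\ref{crit}) then fails for small $t_1$ and $t_2$. For fixed gains, apply
Lemma~\ref{test}.
\end{proof}

The first part applies, for example, when the opponents' gains are
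independent. By Chebyshev's covariance inequality, it also applies when they
are nondecreasing functions of a single random variable. Thus it is always a
mistake to take a fair bet against a group, of any size, whose members share
their gains and losses in fixed proportions.

Letting the $t_j$ tend to $0$ in (\ref{crit}) gives the necessary condition
$E[R^B]\ge1$. With three opponents this is no longer sufficient. Let
$(R_1,R_2,R_3)$ have the five equally likely outcomes
$$(\tfrac35,3,3),\quad(\tfrac{11}5,2,0),\quad(\tfrac{11}5,0,2),\quad
(0,0,0),\quad(0,0,0).$$
Then $E[R_1R_2]=E[R_1R_3]=31/25$, $E[R_2R_3]=9/5$, and
$E[R_1R_2R_3]=27/25$, but (\ref{crit}) fails for $B=\{1,2,3\}$ as
$t_1\to\infty$.

We do get a finite test, for any number of opponents, when the gains are
fixed and the stacks are deep. Call a nonempty set $B$ of opponents
\emph{critical} if $E[W^B]\ne0$ but $E[W^C]=0$ for every nonempty proper
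subset $C$ of $B$. If no two opponents in the bet are uncorrelated, the
critical sets are simply the pairs of opponents in the bet.

\begin{thm}\label{deep}
Fix the distribution of the gains in a fair bet.
\begin{enumerate}
\item[(a)] Suppose $E[W^B]>0$ for every critical set $B$. Let $M$ be the
largest possible value of $|W_1|,\ldots,|W_r|$. Let $\gamma$ be the smallest
of the numbers $E[W_j^2]/M^2$, for $1\le j\le r$, and $E[W^B]/M^{|B|}$, for
$B$ critical. Then the bet lowers $A$'s expected prize in every tournament in
which it can be made and $x_1,\ldots,x_r\ge 8rM/\gamma^2$.
\item[(b)] If $E[W^B]<0$ for some critical set $B$, there are tournaments with
all stacks arbitrarily large in which the bet raises $A$'s expected prize.
\end{enumerate}
\end{thm}

\begin{proof}
For a critical set, $E[X^B]-x^B=E[W^B]$ at all stacks, so (b) follows from
Lemma~\ref{test}.

For (a) we verify (\ref{mono}). Choose units so that $M=1$. Then
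$0<\gamma\le1$ and $x_j\ge K:=8r/\gamma^2$ for $1\le j\le r$. Given $a$, put
$t_j=a_j/x_j$ and $\delta=\gamma/2$.

Suppose first that $|t|\le\delta$. By the binomial theorem,
$$E[R^a]=\sum_\alpha c_\alpha E[W^\alpha],\qquad
c_\alpha=\prod_{j=1}^r\binom{a_j}{\alpha_j}x_j^{-\alpha_j}.$$
These coefficients satisfy $c_{\alpha+\alpha'}\le c_\alpha c_{\alpha'}$ and
$\sum_\alpha c_\alpha\le e^{|t|}$. Call $\alpha$ \emph{basic} if the monomial
$W^\alpha$ is some $W_j^2$, or is $W^B$ for a critical set $B$. A basic
$\alpha$ has $E[W^\alpha]\ge\gamma$. Any other nonzero exponent vector with a
nonzero moment is a basic vector plus a nonzero vector of nonnegative
integers, and its moment is at least $-1$. Therefore
$$E[R^a]\ge1+\sum_{\alpha\text{ basic}}
c_\alpha\bigl(\gamma-(e^{|t|}-1)\bigr)\ge1,$$
because $e^{\gamma/2}-1\le\gamma$.

Now suppose that $|t|>\delta$, and let $Z=(\delta/|t|)\sum_jt_jW_j$. Then
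$E[Z]=0$ and $|Z|\le1/2$. A pair with nonzero covariance is critical, so no
two opponents have negative covariance, and
$$E[Z^2]\ge\frac{\gamma\delta^2}{|t|^2}\sum_jt_j^2\ge\frac{\gamma\delta^2}{r}.$$
From $e^z\ge1+z+z^2/3$ for $z\ge-1$, we get
$$\log E[e^Z]\ge\log\Bigl(1+\frac{\gamma\delta^2}{3r}\Bigr)
\ge\frac{\gamma\delta^2}{4r}.$$
From $\log(1+w)\ge w-w^2$ for $w\ge-1/2$, we get
$R^a\ge\exp(|t|Z/\delta-|t|/K)$. Since $|t|/\delta>1$, Jensen's inequality
now gives
$$\log E[R^a]\ge\frac{|t|}{\delta}\log E[e^Z]-\frac{|t|}{K}
\ge|t|\Bigl(\frac{\gamma^2}{8r}-\frac1K\Bigr)=0 .$$
So (\ref{mono}) holds in both cases, and Theorem~\ref{main} applies.
\end{proof}

By Corollary~\ref{three}, no depth is needed in (a) when $r\le2$. For $r=3$
the depth needed cannot be bounded in terms of $M$ alone. Let
$(W_1,W_2,W_3)$ equal $(w_1,w_2,w_3)\in\{-1,1\}^3$ with probability
$$\tfrac18\left(1+\varepsilon(w_1w_2+w_1w_3+w_2w_3)-\tfrac12w_1w_2w_3\right),$$
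where $\varepsilon>0$ is small. The critical sets are the three pairs, each
with moment $\varepsilon$. Yet if each of the three opponents has $d$ chips,
then $E[X_1X_2X_3]-d^3=3\varepsilon d-1/2$. By Lemma~\ref{test}, the bet can
help $A$ whenever $1\le d<1/(6\varepsilon)$.

We turn to bystanders. Here there is a finite test at every depth.

\begin{thm}\label{bystander}
Fix the distribution of the gains in a fair bet among players $1,\ldots,r$,
with $A$ a bystander, and fix stacks $x_1,\ldots,x_r$ at which the bet can be
made. Under the Independent Chip Model, the bet raises $A$'s expected prize
in every tournament in which these players hold at least these stacks if and
only if
\begin{equation}\label{neg}
E[X^B]\le x^B\quad\text{for every }B\subseteq\{1,\ldots,r\}.
\end{equation}
For $r\le3$, this holds if and only if $E[W_iW_j]\le0$ for all $i\ne j$.
\end{thm}

\begin{proof}
Lemma~\ref{test} shows that (\ref{neg}) is necessary.

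Assume (\ref{neg}). It then holds for every set of opponents. For constants
$c_j\ge0$, we have
\begin{equation}\label{shift}
E\bigl[(X+c)^B\bigr]-(x+c)^B
=\sum_{C\subseteq B}c^{B\setminus C}\bigl(E[X^C]-x^C\bigr)\le0 .
\end{equation}
In particular, (\ref{neg}) is preserved when stacks are increased, so it is
enough to treat the given stacks. Because $\sum_jW_j=0$, some pair of players
has negative covariance. If $B$ contains that pair and all $c_j>0$, then
(\ref{shift}) is strict.

For $s>0$, define $c_j>0$ by $e^{sx_j}-1=s(x_j+c_j)$. Apply
Lemma~\ref{tangent} to $(sx_1,\ldots,sx_n)$ and $(sX_1,\ldots,sX_n)$ and take
expectations:
\begin{multline*}
E[\Psi_k(sX_1,\ldots,sX_n)]-\Psi_k(sx_1,\ldots,sx_n)\\
\le s^ke^{-s(T-x_0)}\sum_{|B|=k}\Bigl(E\bigl[(X+c)^B\bigr]-(x+c)^B\Bigr).
\end{multline*}
The right side is zero for $k=1$ and negative for $2\le k\le n$. Since
$X_0=x_0$, equations (\ref{own}) and (\ref{prize}) show that $A$'s expected
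prize rises.

For a pair $B$, condition (\ref{neg}) says that the covariance is at most
zero. It remains to check, for $r=3$, that the conditions for the pairs imply
the one for the triple. Let $p_j=x_j/(x_1+x_2+x_3)$, so that
$\sum_jp_jR_j=1$ in every outcome. If all $R_j$ are positive, the inequality
between arithmetic and harmonic means gives $\sum_jp_j/R_j\ge1$, that is,
$$R_1R_2R_3\le p_1R_2R_3+p_2R_1R_3+p_3R_1R_2 .$$
This is also true if some $R_j=0$. Taking expectations finishes the proof.
\end{proof}

The case $r=2$ is \cite[Theorem 2]{gil}. In the numerical counterexample of
\cite{gil}, a large stack bets against two small stacks that win or lose
together. The gains of the small stacks are positively correlated. By
Corollary~\ref{three} the large stack had to lose, and by
Theorem~\ref{bystander} a bystander had to lose in some tournament.

In an ordinary multiway pot the opponents' gains are negatively correlated,
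so by Theorem~\ref{deep}(b) a participant can profit. In the following
example, three players each put one chip into a pot that each is equally
likely to win. The first two places pay $1$ and the third pays $0$.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Stack & Expected prize before & Expected prize after\\
\hline
2 & 0.5111 & 0.4881\\
\hline
3 & 0.6952 & 0.7028\\
\hline
4 & 0.7937 & 0.8091\\
\hline
\end{tabular}
\end{center}

Our last theorem explains the first and third rows. In a \emph{ticket bet},
player $j$ holds $N_j\ge0$ of $N$ tickets. The gains
$\omega_1,\ldots,\omega_N$ of the tickets are exchangeable, take finitely
many values, and sum to zero. Each $W_j$ is the total gain of player $j$'s
tickets. We call $\lambda_j=N_j/x_j$ the \emph{exposure} of player $j$.

\begin{thm}\label{tickets}
Consider a fair bet that is a ticket bet with at least three ticket holders.
If all $n+1$ exposures are equal, $A$'s expected prize is unchanged.
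Otherwise, the bet lowers it if $\lambda_0=\max_j\lambda_j$ and raises it if
$\lambda_0=\min_j\lambda_j$.
\end{thm}

\begin{proof}
Suppose first that nobody can be eliminated by the bet. For a list $\pi$ of
distinct players, let $Q(\pi)$ be the probability that the finishing order
begins with $\pi$ when the bet is made. Let $V(\pi)$ be $A$'s expected prize
without the bet, given that the order begins with $\pi$. Write $\pi j$ for
$\pi$ followed by $j$. Telescoping $V$ along the finishing order, we find
that the change in $A$'s expected prize is
$$\Delta=\sum_\pi\sum_{j\notin\pi}Q(\pi j)\bigl(V(\pi j)-V(\pi)\bigr).$$
Here $\pi$ runs over lists of opponents, including the empty list, since $V$
stops changing once $A$ is placed. By (\ref{icm}),
$\sum_{j\notin\pi}x_j(V(\pi j)-V(\pi))=0$. Subtracting $Q(\pi0)/x_0$ times
this identity for each $\pi$ gives
\begin{equation}\label{tele}
\Delta=-\sum_\pi\ \sum_{j\notin\pi,\ j\ne0}x_j\bigl(V(\pi)-V(\pi j)\bigr)
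\left(\frac{Q(\pi j)}{x_j}-\frac{Q(\pi0)}{x_0}\right).
\end{equation}

The clocks show that deleting a player from an ICM order leaves an ICM order
of the others. So an order conditioned on $\pi j$ can be obtained from one
conditioned on $\pi$ by moving $j$ up to the place just after $\pi$. For
$j\ne0$ this cannot help $A$, so $V(\pi)\ge V(\pi j)$. The inequality is
strict when $\pi$ has length one. Indeed, choose $k\ge2$ with $m_k>m_{k+1}$.
With positive probability $A$ is in $k$th place and $j$ is behind $A$ before
the move.

We now compute the last factor in (\ref{tele}). If $\pi=(i_1,\ldots,i_l)$,
then (\ref{icm}) gives $Q(\pi j)=E[\psi X_j]$ for all $j\notin\pi$, where
$$\psi=\frac1T\prod_{h=1}^l\frac{X_{i_h}}{T-X_{i_1}-\cdots-X_{i_h}}.$$
This depends only on the stacks of the players in $\pi$ and increases with
each of them. Let $\kappa_\pi=-E[\psi\,\omega_q]$, where $q$ is any ticket
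held outside $\pi$, and let $\kappa_\pi=0$ if there is no such ticket. By
exchangeability the choice of $q$ does not matter, and
$$\frac{Q(\pi j)}{x_j}-\frac{Q(\pi0)}{x_0}=(\lambda_0-\lambda_j)\kappa_\pi .$$

That $\kappa_\pi\ge0$ is an instance of the negative association of
permutation distributions \cite{jp}. To see it directly, let $\psi_{pq}$ be
the value of $\psi$ after the gains of tickets $p$ and $q$ are exchanged.
Since the gains sum to zero,
$$N\kappa_\pi=\sum_pE\bigl[\psi\,(\omega_p-\omega_q)\bigr]
=\frac12\sum_pE\bigl[(\psi-\psi_{pq})(\omega_p-\omega_q)\bigr].$$
Each term of the last sum is nonnegative by the monotonicity of $\psi$. If
$\pi=(i)$ and $i$ holds ticket $p$, then $d\psi/dX_i\ge1/T^2$, and so
\begin{equation}\label{gap}
\kappa_{(i)}\ge\frac{E\bigl[(\omega_p-\omega_q)^2\bigr]}{2NT^2}>0 .
\end{equation}

If all exposures are equal, every term of (\ref{tele}) vanishes. Otherwise,
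suppose $\lambda_0$ is the largest or the smallest exposure. Then all nonzero
terms have the sign claimed for $\Delta$. Choose $j$ with
$\lambda_j\ne\lambda_0$ and a ticket holder $i$ other than $0$ and $j$. By
(\ref{gap}), the term for $\pi=(i)$ and $j$ is not zero.

If eliminations are possible, apply this argument to $\theta W$ and let
$\theta$ increase to $1$. The values of $V$ do not depend on $\theta$, and
the bound (\ref{gap}) is only multiplied by $\theta^2$. Hence the conclusions,
including strictness, hold in the limit.
\end{proof}

The case of equal exposures is an analogue of the result of \cite{bbm} on
neutral alleles. We close with the two cases closest to actual play.

\begin{cor}\label{pots}
Under the Independent Chip Model, the following hold for fair bets among
three or more players.
\begin{enumerate}
\item[(a)] Suppose the participants put whole numbers of chips into a single
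pot, which one of them wins with probability proportional to his or her
stake. A player who stakes the largest fraction of his or her stack loses
expected prize money, unless everyone in the tournament stakes the same
fraction.
\item[(b)] Suppose the participants' gains are exchangeable. A participant
with the shortest stack among them loses expected prize money, unless
everyone in the tournament participates and all stacks are equal. If everyone
participates and the stacks are not all equal, a chip leader gains.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), issue one ticket for each chip staked. A ticket chosen uniformly at
random gains $N-1$, and each of the others loses $1$. For (b), issue one
ticket to each participant, whose exposure is then $1/x_j$. In both cases,
apply Theorem~\ref{tickets}.
\end{proof}

\end{document}
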